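# Keyless Sensor Attack Detection under Collusion between the Server and Compromised Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers encrypted state estimation in which each sensor encrypts its own data, and a server without the decryption key raises an alarm when the squared Euclidean norm of a linear residue exceeds a threshold. Compromised sensors may hand their keys to the server. Every sufficiently accurate non-interactive scheme then reveals the set of data with which this coalition would pass the test. We construct a scheme that reveals no more than this set, taken at a threshold enlarged by a factor $1+\eta$, to a coalition of any size fixed in advance. A server acting alone learns only the alarm. Compromised sensors cannot make an honest server accept data that fail the test by more than a prescribed tolerance. The scheme assumes a one-time trusted setup and the hardness of Learning With Errors with a subexponential modulus-to-noise ratio. Its cost per step is polynomial in the dimensions, the precision and $1/\eta$, and does not grow with time. It is a feasibility result that relies on heavy cryptographic tools.

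## 1. Introduction

Encryption lets an untrusted server process the signals of a control system, but it also keeps the server from noticing that they have been falsified. One remedy is to involve a key holder in each test (Alexandru et al., 2022). Detection without the key has been studied more recently. Alisic et al. (2025) test combinations of ciphertexts, with a trade-off between detection power and encryption strength. Jang et al. (2024) modify an encryption scheme based on Learning With Errors (LWE) so that the residue appears in plaintext. Jang et al. (2025) apply this idea to attacks on $k$ out of $p$ sensors, using a residue with $\binom pk$ blocks. They ask for a method that discloses only a binary alarm and also hides the parameters.

In the last two works, one trusted device encrypts all measurements, and an attack changes values but never exposes a key. Such a device could run the test itself. Detection on the network side matters most when sensors encrypt separately. In that case an attacker who captures a sensor also obtains its key, and may be watching the server.

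This is an instance of non-interactive secure computation (Beimel et al., 2014), in which a coalition can always re-evaluate the function on inputs of its choice (Halevi et al., 2011). The known ways of limiting a coalition to this information have the following restrictions.

- General constructions have polynomial cost for coalitions of constant size (Benhamouda et al., 2017). For arbitrary coalitions they use indistinguishability obfuscation (Goldwasser et al., 2014), which is not known to follow from LWE.
- Multi-client encryption for linear functions (Libert and Ţiţiu, 2019) would disclose the whole residue.
- Multi-input predicate encryption covers conjunctions of local predicates (Francati et al., 2023) and, using pairings, some further policies (Pointcheval and Schädlich, 2024).
- Yin et al. (2026) treat sensor–server collusion in sensor fusion, with servers that are not meant to learn the result.

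In this paper, we determine what a keyless Euclidean ($\chi^2$) detector must disclose to a coalition, up to a factor $1+\eta$ in the threshold. Theorem 2 shows that the coalition's acceptance set cannot be hidden. Theorem 7, the main result, hides everything else at the enlarged threshold, assuming LWE and a trusted setup. It has polynomial cost and covers statically chosen coalitions of every size. In particular, if the other sensors are so inconsistent that the coalition could not pass the enlarged test, it learns nothing further about the size or location of the inconsistency. To our knowledge, no earlier scheme achieves this without general obfuscation.

The key idea is to project the residue on secret Gaussian directions and reduce the result modulo one. This creates a noisy channel whose variance, for each coalition, is proportional to the least test statistic that the coalition can achieve. A single wiretap code therefore serves all coalitions, and no subsets are enumerated.

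Gaussian projections modulo one go back to Aharonov and Regev (2005), and noisy channels were used for secret sharing by Rana et al. (2020) and Benhamouda et al. (2023). Hiding a transcript by lockable obfuscation is due to Goyal et al. (2017) and Wichs and Zirdelis (2017), and was used with several encryptors by Agrawal et al. (2022). Our masking of a quadratic form follows Beaver (1991).

*Notation:* We write $[p]=\{1,\dots,p\}$, $\mathbb Z_q=\mathbb Z\cap[-q/2,q/2)$, and $\lceil\cdot\rfloor$ for rounding. For vectors, $\|\cdot\|$ is the infinity norm and $\|\cdot\|_2$ is the Euclidean norm. A subscript $K\subset[p]$ selects the blocks of the sensors in $K$, and $K^c=[p]\setminus K$. The security parameter is $\lambda$. Adversaries are non-uniform and run in polynomial time. Distance between distributions means total variation distance.

## 2. Preliminaries and Problem Setting

### 2.1 LWE based Tools

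**Assumption 1.** The LWE problem with a subexponential modulus-to-noise ratio is hard.

Under Assumption 1, pseudorandom functions and unforgeable stateless signatures exist, and so do the following polynomial-time tools.

**(T1) Encryption** (Regev, 2009). A message $m\in\mathbb Z_q^n$ is encrypted as $[m+b,\mathbf A]\bmod q$, where $b=\mathbf A\,\mathsf{sk}+e$ and $\|e\|\le\Delta$. Decryption returns $m+e \bmod q$. Polynomially many masks $[b,\mathbf A]$ are indistinguishable from uniform. The key length and $\Delta$ are polynomial in $\lambda$ and $\log q$.

**(T2) Yao's garbling** (Lindell and Pinkas, 2009). A circuit with secret constants can be turned into a garbled circuit with two $\lambda$-bit labels per input bit. The garbled circuit and the labels of an input yield the output. For an input fixed beforehand, they can be simulated from the output, without the constants.

**(T3) Lockable obfuscation** (Goyal et al., 2017; Wichs and Zirdelis, 2017). Given a circuit $\mathsf C$, a lock $\alpha\in\{0,1\}^\lambda$ and a message $\pi$, one can generate a program $\mathsf O$. Except with negligible probability, on every input $\mathsf O$ returns $\pi$ if $\mathsf C$ returns $\alpha$, and $\bot$ otherwise. Suppose that $\alpha$ is uniform and independent of $\mathsf C$, $\pi$ and any auxiliary data. Then, even given these, $\mathsf O$ is indistinguishable from a program generated from their sizes alone.

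**(T4) Threshold homomorphic evaluation** (Asharov et al., 2012; Boneh et al., 2018). Given a secret string $X$ and a size bound, one can generate $p$ keys. For any circuit $C$ within the bound, each key holder computes a share without interaction, and the $p$ shares combine publicly to $C(X)$. For any $K\subsetneq[p]$, the keys of $K$ and the other parties' shares for polynomially many circuits can be simulated from the circuits and their outputs.

We also use two unconditional facts.

**(T5) Polar codes** (Guruswami and Xia, 2015; see Mondelli et al., 2016, for bounds uniform in the channel). Consider a binary-input symmetric channel with $M$ outputs and capacity $I$. For every power of two $N$ above a fixed polynomial in $\lambda$, $M$ and $1/\gamma$, there is a code of length $N$, rate at least $I-\gamma$ and error probability at most $2^{-\lambda}$. Construction, encoding and decoding take polynomial time.

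**(T6) Noise flooding.** Let $\zeta$ be uniform on $\mathbb Z^r\cap[-B,B]^r$ and independent of $(X,\delta)$, where $\delta\in\mathbb Z^r$ and $\|\delta\|\le E$. Then $(X,\zeta)$ and $(X,\zeta+\delta)$ are within distance $rE/(2B)$, as is seen by shifting one coordinate at a time.

### 2.2 Problem Setting

At step $t$, sensor $i\in[p]$ holds local data $v_i(t)\in\mathbb R^{d_i}$, such as a window of measurements or the state of a local observer. The stacked vector $v(t)\in\mathbb R^d$ satisfies $\|v(t)\|\le R$. The state estimate is $Gv(t)$, where $G=[G_1,\dots,G_p]\in\mathbb R^{n\times d}$ and $n\le d$. The plaintext detector raises an alarm when

$$Q(v):=\|Hv\|_2^2>1,\qquad H=[H_1,\dots,H_p].$$

Only $P:=H^\top H$ matters, so we take $H$ square. We assume $H_i\ne0$ for every $i$.

A *scheme* begins with a trusted setup, which gives a key to each sensor and a decryption key to the user of the estimate. At each step, every sensor sends one message, computed from its key, $t$ and $v_i(t)$. The server holds no secret and outputs either an alarm or a ciphertext. Sensors receive nothing after the setup.

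The adversary fixes a set $K\subsetneq[p]$ before the setup, obtains the keys of these sensors, and sees all messages. It does not hold the user's key. It may choose $v(t)$ based on earlier messages. For $K\neq\emptyset$, define

$$Q_K^v(a):=\|H_Ka+H_{K^c}v_{K^c}\|_2^2,\qquad m_K(v):=\min_aQ_K^v(a),$$

and the *acceptance set* at threshold $\tau$,

$$\mathcal A_K^\tau(v):=\{a: Q_K^v(a)<\tau\},$$

where $a$ ranges over real vectors.

Given $\epsilon,\eta\in(0,1)$, we seek a scheme with the following properties. They should hold for any polynomial number of steps, up to negligible error.

- **(R1) No false alarm.** If all sensors follow the scheme and $Q(v(t))\le1-\epsilon$, there is no alarm.
- **(R2) Detection.** Let the server follow the scheme, and let the sensors in $K$ send arbitrary messages after seeing those of $K^c$. If there is no alarm, then some $\tilde v$ with $\tilde v_{K^c}=v_{K^c}(t)$ satisfies $Q(\tilde v)\le1+\epsilon$, and the output decodes to within $\epsilon$ of $G\tilde v$ in each entry.
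- **(R3) Privacy against the server.** If $K=\emptyset$, the adversary's view can be simulated without $H$ and $G$, from size parameters and one bit per step. Whenever $|Q(v(t))-1|>\epsilon$, this bit is the plaintext alarm.
- **(R4) Privacy against coalitions.** If $K\ne\emptyset$, the views under $v(\cdot)$ and $v'(\cdot)$ are indistinguishable whenever $\mathcal A_K^{1+\eta}(v(t))=\mathcal A_K^{1+\eta}(v'(t))$ for all $t$. The pairs $v(t),v'(t)$ may be chosen adaptively.

## 3. Unavoidable Disclosure

We first show that (R4) is close to the strongest requirement possible.

**Lemma 1.** Let $K\ne\emptyset$, $m_K(v)<\tau$ and $Q_K^v\ne Q_K^{v'}$. Then there is a point at which one of these two functions is strictly below $\tau$ and the other is strictly above it.

*Proof.* Suppose there is no such point. Choose $a_0$ with $Q_K^v(a_0)<\tau$, and a line through $a_0$ whose direction is not in $\ker H_K$. On this line, $Q_K^v$ is a strictly convex quadratic that crosses $\tau$ at two points. By hypothesis, $Q_K^{v'}\le\tau$ between these points and $Q_K^{v'}\ge\tau$ outside them. Hence both functions equal $\tau$ at both points.

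The difference of the two functions is affine, so it vanishes on the whole line. Since $H_K\ne0$, such lines cover a dense set. Thus the functions coincide, a contradiction. ∎

**Theorem 2.** Let $\emptyset\ne K\subsetneq[p]$ and $\mathcal A_K^1(v)\ne\mathcal A_K^1(v')$. If $\epsilon$ is small enough and $R$ is large enough, depending on $H$, $v$ and $v'$, then in every scheme satisfying (R1) and (R2) the adversary distinguishes $v$ from $v'$ with negligible error.

*Proof.* One of the two sets is nonempty, and the two functions differ. Take the point $a$ given by Lemma 1 for $\tau=1$. Let $R\ge\|a\|$, and let $\epsilon$ be smaller than the distances of $Q_K^v(a)$ and $Q_K^{v'}(a)$ from $1$.

The adversary computes the messages of $K$ for the data $a$, adds the observed messages of $K^c$, and runs the server's algorithm. By (R1), and by (R2) with no compromised sensor, an alarm occurs in exactly one of the two cases. ∎

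Thus a single captured key rules out disclosing only the alarm. Lemma 1 also shows that the hypothesis of (R4) holds exactly when

$$Q_K^v=Q_K^{v'}\quad\text{or}\quad \min\{m_K(v),m_K(v')\}\ge1+\eta. \tag{1}$$

Among data with $m_K\notin[1,1+\eta)$, requirement (R4) therefore hides exactly those pairs that Theorem 2 does not separate.

## 4. Attack Detection over $\mathbb R/\mathbb Z$

We now construct a secret that can be recovered when $Q(v)\le1$ and is hidden from any coalition with $m_K(v)\ge1+\eta$. Fix $\sigma^2=1/32$. Let $\mathcal G$ be an $N\times d$ matrix of independent standard Gaussians, and set

$$W=[W_1,\dots,W_p]:=\sigma\mathcal GH. \tag{2}$$

Then $Wv\sim\mathcal N(0,\sigma^2Q(v)I)$. The block $W_i$ will belong to sensor $i$. Let $v^\circ$ denote $v$ with the blocks in $K$ set to zero.

**Lemma 3.** Let $a^*$ be the least-norm minimizer of $Q_K^v$. Then $(W_K,Wv^\circ)$ has the same distribution as

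$$\big(W_K,\ \sigma\sqrt{m_K(v)}\,g-W_Ka^*\big),$$

where $g\sim\mathcal N(0,I_N)$ is independent of $W_K$. In particular, this distribution depends on $v$ only through $Q_K^v$.

*Proof.* The vector $r=H_Ka^*+Hv^\circ$ is orthogonal to the range of $H_K$, and $\|r\|_2^2=m_K(v)$. Hence $\mathcal Gr\sim\mathcal N(0,m_K(v)I)$ is independent of $\mathcal GH_K$. Finally, $Wv^\circ=\sigma\mathcal Gr-W_Ka^*$. ∎

A coalition can thus reduce the variance to $\sigma^2m_K(v)$ and no further. The next lemma turns a small gap in variance into secrecy.

**Lemma 4.** In time polynomial in $\lambda$ and $1/\eta$, one can construct integers $N$ and $M$, a code $\mathcal C\subset\{0,1\}^N$, and a decoder $\mathsf D:(\mathbb R/\mathbb Z)^N\to\mathcal C$ with the following properties. The decoder only reads which of $M$ equal arcs contains each coordinate. Let $c\in\mathcal C$ and $\Theta\in\mathbb F_2^{\lambda\times N}$ be uniform and $g\sim\mathcal N(0,I_N)$, all independent, and put $Z_\nu=c/2+\sqrt\nu\,g \bmod 1$.

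1. If $(1-1/N)\sigma^2\le\nu\le\sigma^2$, then $\Pr[\mathsf D(Z_\nu)\ne c]\le2^{1-\lambda}$.
2. If $\nu\ge(1+\eta)\sigma^2$, then $(\Theta,Z_\nu,\Theta c)$ is within $O(2^{-\lambda})$ of $(\Theta,Z_\nu,\alpha)$, where $\alpha$ is uniform and independent.

*Proof.* Let $w_\nu$ be the density of $\mathcal N(0,\nu)$ modulo one, and let $\bar w_\nu(z)=(w_\nu(z)+w_\nu(z-1/2))/2$. The channel acting on one coordinate is symmetric. Its capacity $I(\nu)$, in bits, is the differential entropy of $\bar w_\nu$ minus that of $w_\nu$. Both densities solve $\partial_\nu w=w''/2$, so integration by parts gives

$$I'(\nu)=\frac{J(\bar w_\nu)-J(w_\nu)}{2\ln2},\qquad J(w):=\int_0^1\frac{(w')^2}{w}.$$

By the Cauchy–Schwarz inequality, $J(\bar w_\nu)\le J(w_\nu)$. Equality would force $w_\nu$ and its shift by $1/2$ to have the same logarithmic derivative, and hence to coincide. This is impossible, because the first Fourier coefficient $e^{-2\pi^2\nu}$ of $w_\nu$ is nonzero. Thus $I'$ is continuous and negative on $[\sigma^2,2\sigma^2]$. With $\nu_1=(1+\eta)\sigma^2$, we obtain

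$$I(\sigma^2)-I(\nu_1)\ge4\gamma,\qquad\gamma=c_0\eta,$$

for an absolute constant $c_0>0$.

At variance $\sigma^2$, the posterior probability of an input bit is a smooth function of the output, bounded away from $0$ and $1$. Quantizing the output into $M$ arcs therefore loses $O(1/M)$ of the capacity. Choose an even $M=O(1/\eta)$ for which the loss is at most $\gamma$. The quantized channel is symmetric, so (T5) gives a code of rate at least $I(\sigma^2)-2\gamma$. We take its length $N$ to be at least a large constant times $\lambda/\gamma^2$.

For item 1, the density of $\mathcal N(0,\nu I_N)$ is at most $(1-1/N)^{-N/2}\le2$ times that of $\mathcal N(0,\sigma^2I_N)$. The error probability thus at most doubles.

For item 2, it suffices to treat $\nu=\nu_1$, since a larger variance amounts to adding independent noise. Write $Z=Z_{\nu_1}$. The sum

$$L=\sum_{j=1}^N\log_2\frac{w_{\nu_1}(Z_j-c_j/2)}{\bar w_{\nu_1}(Z_j)}$$

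depends only on the noise, because $\bar w_{\nu_1}$ has period $1/2$. Its terms are independent, are bounded by an absolute constant, and have mean $I(\nu_1)$. By Hoeffding's inequality, $L\le N(I(\nu_1)+\gamma)$ except with probability $2^{-\lambda}$.

On this event, the joint density of $(c,Z)$ is at most

$$|\mathcal C|^{-1}2^{N(I(\nu_1)+\gamma)}\prod_j\bar w_{\nu_1}(Z_j)\le2^{-\gamma N}\prod_j\bar w_{\nu_1}(Z_j).$$

So, after discarding probability $2^{-\lambda}$, the chance of guessing $c$ from $Z$ is at most $2^{-\gamma N}$. The leftover hash lemma (Dodis et al., 2008) bounds the distance in item 2 by $O(2^{-\lambda}+2^{(\lambda-\gamma N)/2})=O(2^{-\lambda})$. ∎

## 5. Encrypted Attack Detection

Lemma 4 hides $\Theta c$, but the channel output itself still carries information about $v$. We therefore form and decode this output inside an obfuscated program with lock $\Theta c$. Opening the lock gives access to a masked evaluation of $Q$, which decides the alarm.

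### 5.1 Encoding of a Single Step

Let $\Gamma$ be a power of two that is at least $2^\lambda$, $16$, $d$, $N+1$, $M$, $R$, $1/\epsilon$, $\Delta$, and every entry of $P$ and $G$ in absolute value. Set

$$S=\Gamma^9,\quad q=S^4,\quad \bar v=\lceil Sv\rfloor,\quad\bar P=\lceil SP\rfloor,\quad\bar G=\lceil SG\rfloor.$$

The condition $\Gamma\ge\Delta$ can be met because $\Delta$ is polynomial in $\lambda$ and $\log q$.

For now, a dealer draws the following data. Section 5.2 removes this dealer. Arithmetic is modulo $q$, and all choices are independent unless stated otherwise.

*Lock.* Draw $c$ and $\Theta$ as in Lemma 4 and $W$ as in (2), and put $\bar W=\lceil qW/S\rfloor$. Draw uniform $\mu_i\in\mathbb Z_q^N$, a uniform integer vector $\zeta$ with $\|\zeta\|\le q\Gamma^4/S$, and $g'\sim\mathcal N(0,I_N)$. Define

$$o=\tfrac q2c+\zeta-\sum_i\mu_i,\qquad\omega_j=\lceil q\sigma\sqrt{j/N}\,g'\rfloor\quad(0\le j\le N),$$

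$$\mathsf C(\ell,j)=\Theta\,\mathsf D\big((\ell+o+\omega_j)/q\bmod1\big).$$

Draw uniform pads $\pi_i\in\mathbb Z_q^{d_i+1}$. Let $\mathsf O$ be the obfuscation of $\mathsf C$ with lock $\Theta c$ and message $\pi=(\pi_i)_{i\in[p]}$.

*Quadratic form.* Draw a uniform $s\in\mathbb Z_q^d$, and uniform $\xi\in\mathbb Z^d$ and $\xi_0\in\mathbb Z$ with $\|\xi\|\le S\Gamma^4$ and $|\xi_0|\le S^2\Gamma^7$. Put $h=\xi-2\bar Ps$. Draw $\theta_1,\dots,\theta_p$ uniformly subject to

$$\sum_i\theta_i=s^\top\bar Ps-\xi^\top s+\xi_0.$$

*Estimate.* Draw a mask $[b,\mathbf A]$ from (T1), and uniform $\rho_i\in\mathbb Z_q^n$ subject to $\sum_i\rho_i=b$.

The local key of sensor $i$ is $\kappa_i=(\bar W_i,\mu_i,\pi_i,s_i,h_i,\theta_i,\bar G_i,\rho_i)$. With

$$\ell_i=\bar W_i\bar v_i+\mu_i,\qquad\chi_i=\bar v_i+s_i,\qquad\psi_i=h_i^\top\chi_i+\theta_i,$$

its encoding is

$$E_i=\big(\ell_i,\ (\chi_i,\psi_i)+\pi_i,\ \bar G_i\bar v_i+\rho_i\big). \tag{3}$$

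The circuit $\mathsf{Out}$ has constants $(\mathsf O,\bar P,\mathbf A)$ and processes the encodings as follows.

1. Evaluate $\mathsf O(\sum_i\ell_i,j)$ for $j=0,\dots,N$. Raise an alarm if every result is $\bot$.
2. Otherwise, remove the pads and compute $F=\chi^\top\bar P\chi+\sum_i\psi_i\bmod q$. Raise an alarm if $F>S^3$.
3. Otherwise, output $[\sum_i(\bar G_i\bar v_i+\rho_i),\mathbf A]$.

The user decrypts the output and divides by $S^2$.

**Proposition 5.** Except with negligible probability, the following holds simultaneously for all $v$ with $\|v\|\le\Gamma$: if $\mathsf{Out}$ raises no alarm, then $Q(v)\le1+\epsilon$ and the output decodes to within $\epsilon$ of $Gv$. Moreover, for each fixed such $v$ with $Q(v)\le1-\epsilon$, the probability of an alarm is negligible.

*Proof.* Each rounding changes an entry by at most $1/2$. Since $d\le\Gamma$ and $\|\bar v\|\le S\Gamma$, we have

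$$\|\bar P\bar v-S^2Pv\|\le S\Gamma^2,\quad|\bar v^\top\bar P\bar v-S^3Q(v)|\le2S^2\Gamma^4,\quad|\xi^\top\bar v|\le S^2\Gamma^6. \tag{4}$$

The first bound also holds with $G$ in place of $P$.

Suppose that $\mathsf O$ is correct on all inputs, so that it returns only $\pi$ or $\bot$. Expanding $\chi=\bar v+s$ shows that step 2 computes

$$F(\bar v):=\bar v^\top\bar P\bar v+\xi^\top\bar v+\xi_0.$$

No overflow occurs, because $|F(\bar v)|\le2S^3\Gamma^5<q/2$. By (4),

$$|F(\bar v)/S^3-Q(v)|\le2\Gamma^{-2}<\epsilon. \tag{5}$$

The output decrypts to $\bar G\bar v+e$, again without overflow. Its error after scaling is at most $(S\Gamma^2+\Delta)/S^2\le\epsilon$. This proves the first claim.

By (5), it remains to show that the lock opens when $Q(v)\le1$. The entries of $W$ have variance at most $\Gamma/32$, so they all lie in $[-\Gamma,\Gamma]$ except with probability $1/\Gamma$. In that case,

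$$\|\bar W\bar v-qWv\|\le\frac{S\Gamma^2}2+\frac{q\Gamma^2}{2S}\le\frac{q\Gamma^2}S-1. \tag{6}$$

Take $j=\lfloor N(1-Q(v))\rfloor$. By (6), the argument of $\mathsf D$ is within $2\Gamma^{-5}$ of

$$c/2+Wv+\sigma\sqrt{j/N}\,g' \bmod 1.$$

This vector is a sample of $Z_\nu$ with $\nu=\sigma^2(Q(v)+j/N)$, to which item 1 of Lemma 4 applies. Its coordinates have densities bounded by an absolute constant. Hence the perturbation moves some coordinate to another arc with probability only $O(NM\Gamma^{-5})=O(\Gamma^{-3})$. ∎

The noises $\zeta$, $\xi$ and $\xi_0$ ensure that rounding errors disclose nothing, as the next proof shows.

**Proposition 6.** Let $\emptyset\ne K\subsetneq[p]$, let $v$ and $v'$ satisfy (1), and replace $[b,\mathbf A]$ by a uniform matrix. Then the distributions of

$$V=\big(\mathsf O,\bar P,\mathbf A,(\kappa_i)_{i\in K},(E_i)_{i\notin K}\big)$$

under $v$ and $v'$ are indistinguishable.

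*Proof.* The $\rho_i$ are now independent and uniform, so the third components in (3) can be ignored.

*The lock data.* Let $X=(\bar W_K,\mu_K,\ell_{K^c},\mathsf C)$, where $\mathsf C$ is described by $o$, $\Theta$ and the $\omega_j$. The pair $(\mu_K,\ell_{K^c})$ is uniform and independent of $(c,\Theta,W,\zeta,g')$, and

$$o=\Big(\tfrac q2c+\bar W\bar v^\circ\Big)+\zeta-\sum_{i\in K}\mu_i-\sum_{i\notin K}\ell_i.$$

Put $Z=c/2+Wv^\circ\bmod1$. When (6) holds for $v^\circ$, the term in parentheses differs from $\lceil qZ\rfloor$ by at most $q\Gamma^2/S$ modulo $q$. By (T6) applied to $\zeta$, replacing it with $\lceil qZ\rfloor$ costs distance $O(1/\Gamma)$. Therefore

$$(c,X)\ \text{ is within }O(1/\Gamma)\text{ of }\ \big(c,\Psi(\Theta,W_K,Z)\big), \tag{7}$$

where $\Psi$ is a randomized map that does not depend on $v$ or $c$.

*Case 1: both $m_K(v)$ and $m_K(v')$ are at least $1+\eta$.* By Lemma 3, we may write $Z=Z_\nu-W_Ka^*$, where $\nu=\sigma^2m_K(v)$ and $W_K$ is independent of $(c,\Theta,Z_\nu)$. By (7) and item 2 of Lemma 4, the lock $\Theta c$ is within negligible distance of uniform given $X$. The pads and the data of the quadratic form are independent of $(c,X)$.

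We may thus replace the lock by an independent uniform string, and then replace $\mathsf O$ by the simulated program of (T3). After this, $\mu_i$ and $\pi_i$ for $i\notin K$ occur only as masks in $E_i$. These encodings are therefore uniform and independent of the rest of $V$, which does not involve $v$. The same argument applies to $v'$.

*Case 2: $Q_K^v=Q_K^{v'}$.* By (7) and Lemma 3, the distributions of $(c,X)$ under $v$ and $v'$ are within $O(1/\Gamma)$. Let $Y=(s_K,h_K,\theta_K,\chi_{K^c},\psi_{K^c})$. The view is generated from the independent objects $(c,X)$, $Y$ and $\pi$, so it remains to compare the distributions of $Y$.

The vector $\chi^\circ=\bar v^\circ+s$ consists of $s_K$ and $\chi_{K^c}$. It is uniform and independent of $(\xi,\xi_0)$. Moreover,

$$h_K=\xi_K+2(\bar P\bar v^\circ)_K-2(\bar P\chi^\circ)_K.$$

Given $(s,\xi,\xi_0)$, the $p$ numbers $h_i^\top\chi_i^\circ+\theta_i$ are uniform subject to having the sum $F(\bar v^\circ)-\chi^{\circ\top}\bar P\chi^\circ$. They determine $\theta_K$ and $\psi_{K^c}$. Hence $Y$ is a fixed randomized function of

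$$\big(\xi_K+2(\bar P\bar v^\circ)_K,\ F(\bar v^\circ)\big).$$

Apply (T6) with the bounds (4), first to $\xi_0$ with a shift of at most $2S^2\Gamma^6$, and then to $\xi_K$ with a shift of at most $3S\Gamma^2$. This shows that the pair is within $3/\Gamma$ of

$$\big(\xi_K+2\lceil S^2(Pv^\circ)_K\rfloor,\ \xi_0+\lceil S^3Q(v^\circ)\rfloor\big).$$

The quantities $2(Pv^\circ)_K$ and $Q(v^\circ)$ are the linear and constant coefficients of $Q_K^v$. They are therefore the same for $v$ and $v'$. ∎

**Remark.** The dealer needs only finite precision. The entries of $\bar W$ and of the $\omega_j$ are roundings of at most $2\Gamma^2$ centered Gaussians. A centered Gaussian of any variance lies within $\delta$ of $\mathbb Z+1/2$ with probability $O(\delta)$. Computing these variables to accuracy $\Gamma^{-4}$ thus gives the exact roundings except with negligible probability, and requires $O(\log\Gamma)$ digits of $H$.

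### 5.2 Proposed Scheme

Three defects remain. The encodings let the server read the value of $Q$ when the lock opens. A compromised sensor could send something other than (3). Finally, each step needs a dealer. We remove the first two by garbling and the third by (T4).

The *token* $T(t)$ does not depend on the sensor data, and is formed as follows.

1. Draw the data of Section 5.1. Garble $\mathsf{Out}$, keeping its constants secret.
2. For each $i$, garble the circuit that reads an integer vector $\bar v_i$, clips its entries to $[-S\Gamma,S\Gamma]$, computes $E_i$, and outputs the corresponding input labels of $\mathsf{Out}$. Its secret constants are $\kappa_i$ and those labels.
3. Let $\Lambda_0,\Lambda_1$ be the labels of input bit $j$ of circuit $i$. List, in random order, the two strings
$$\big(\Lambda_\beta,\mathsf{Sig}(t,i,j,\Lambda_\beta)\big)\oplus\mathsf{PRF}(\mathsf k_i;t,j,\beta),\qquad\beta\in\{0,1\}.$$
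4. Output the garbled circuits and the lists, together with a signature on them and on $t$. The two kinds of signed messages carry distinct prefixes.

All random choices are derived from $\mathsf{PRF}(\mathsf k_0;t)$. Thus $T(t)$ is a deterministic function of a master secret consisting of $\mathsf k_0,\dots,\mathsf k_p$, $\mathsf{sk}$, the signing key, and the digits of $H$ and $G$. For $t<2^\lambda$, it is computed by a circuit whose size does not depend on $t$.

The scheme operates as follows.

- **Setup.** Distribute the master secret among the sensors by (T4). Give $\mathsf k_i$ to sensor $i$ and $\mathsf{sk}$ to the user. Publish the verification key.
- **Sensor $i$.** Send a share of $T(t)$. For each position $j$, also send $\mathsf{PRF}(\mathsf k_i;t,j,\beta)$, where $\beta$ is bit $j$ of $\bar v_i(t)$.
- **Server.** Combine the shares and verify the token. Add each received string to both entries of its list, and check that exactly one result is a validly signed label. If any check fails, raise an alarm. Otherwise, evaluate the garbled circuits and return the result.

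**Theorem 7.** Under Assumption 1, for all $H$, $G$, $R$, $\epsilon$ and $\eta$ as in Section 2.2, the proposed scheme satisfies (R1)–(R4) for every $K\subsetneq[p]$. Its key sizes, and its communication and computation per step, are polynomial in $\lambda$, $d$, $1/\eta$, $\log(1/\epsilon)$, and the logarithm of a bound on $R$ and on the entries of $H$ and $G$. These quantities are taken to be polynomially bounded in $\lambda$. The number of steps need not be known at the setup.

*Proof.* The cost bound follows from Lemma 4, the choice of $\Gamma$, and (T1)–(T4).

*Ideal experiment.* By (T4), simulate the threshold keys of $K$ and the shares of $K^c$ from the tokens. The keys $\mathsf k_0$ and $\mathsf k_i$ for $i\notin K$ are then used only to evaluate pseudorandom functions, which we replace by random functions. The resulting experiment is indistinguishable from the real one, even given the internal data of the tokens. In it, each step uses fresh randomness, which may be drawn after $v(t)$ is chosen.

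*(R2).* Consider the following three events:

- the server accepts a token whose contents differ from those of $T(t)$;
- it accepts a label other than the two labels of that position;
- an evaluation of $\mathsf O$ at that step gives an incorrect result.

In the ideal experiment these events have negligible probability, by unforgeability and (T3). They can be recognized efficiently from the internal data of the tokens, so the same holds in the real experiment.

Outside these events, the accepted labels encode an integer vector for each sensor. For $i\notin K$ this vector is $\bar v_i(t)$, because the label of the true bit always verifies and the server requires uniqueness. For $i\in K$, let $\tilde v_i$ be the clipped vector divided by $S$. The server evaluates $\mathsf{Out}$ on correctly formed encodings of $\tilde v$, so the first part of Proposition 5 gives (R2). That part holds simultaneously for all inputs, so $\tilde v_K$ may depend on the token.

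*(R1).* The token is reconstructed correctly by (T4). In the ideal experiment, adding a received string to the wrong entry gives a uniform string. By unforgeability, it is a validly signed label only with negligible probability. All checks therefore pass, and the second part of Proposition 5 applies.

*(R3) and (R4).* In the ideal experiment, $\mathsf{sk}$ enters the adversary's view only through the masks $[b,\mathbf A]$. Replace them by uniform matrices, using (T1).

For $i\notin K$, each list and its received string reveal one signed label in a random position, while the other entry is uniform. By (T2), circuit $i$ and its revealed labels can thus be simulated from its output, namely the labels of $\mathsf{Out}$ for $E_i$.

If $K=\emptyset$, only one label of each input bit of $\mathsf{Out}$ remains in the view. By (T2) again, the step can be simulated from the output of $\mathsf{Out}$. This output is either an alarm or the uniform matrix $[\bar G\bar v+b,\mathbf A]$. Together with Proposition 5, this proves (R3).

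If $K\ne\emptyset$, the view of one step can be generated efficiently from $V$, the signing key, and $\mathsf k_i$ for $i\in K$. These keys are independent of $V$. Since the steps use independent randomness, we can switch from $v(t)$ to $v'(t)$ one step at a time, fixing the earlier history. By (1) and Proposition 6, each switch is indistinguishable. This proves (R4). ∎

## 6. Application to Encrypted State Observers

Consider the plant of Jang et al. (2025),

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t)+a_i(t),$$

where $C_i\ne0$ and the nominal input $u(t)$ is available to the sensors. Suppose the plant remains observable after removing any $k$ sensors, where $1\le k<p$.

Sensor $i$ runs a partial observer for its observable substate $\Phi_ix(t)$. It uses the observer state, clipped to the range $R$, as its data

$$v_i(t)=\Phi_ix(t)+e_i(t).$$

Let $\mathcal I$ be the set of sensors whose measurements and keys are both intact. We consider steps at which $\|e_{\mathcal I}(t)\|_2\le\delta$ for a given $\delta>0$. For the deadbeat observers of Jang et al. (2025), this holds after at most $n$ steps, provided that $R$ covers the substates. Bounded disturbances and measurement noise only change $\delta$.

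Let $\Phi=[\Phi_1;\cdots;\Phi_p]$. Following Lee et al. (2019), choose the projection residue

$$H=\frac{I-\Phi\Phi^\dagger}{2\delta},\qquad G=\Phi^\dagger,$$

and let $\epsilon\le1/2$. Each $H_i$ is nonzero. Otherwise, the range of $\Phi$ would contain a nonzero vector supported on block $i$, contradicting observability without sensor $i$.

**Corollary 8.** Under Assumption 1 and the conditions of this section, the following hold up to negligible error.

1. If $\mathcal I=[p]$, there is no alarm.
2. If $|\mathcal I|\ge p-k$ and an honest server raises no alarm, the decoded estimate $\hat x(t)$ satisfies
$$\|\hat x(t)-x(t)\|\le\frac{4\delta}{\sigma_{\min}(\Phi_{\mathcal I})}+\epsilon.$$
3. For $\emptyset\neq K\subsetneq[p]$, the messages of two runs with the same $\Phi_Kx(\cdot)$ and $e_{K^c}(\cdot)$ cannot be distinguished using the keys of $K$.

*Proof.* Since $H\Phi=0$, the attack-free statistic is at most $1/4$. Item 1 follows from (R1).

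For item 2, take $\tilde v$ from (R2) and put $\tilde x=\Phi^\dagger\tilde v$. Restricting $\tilde v-\Phi\tilde x=2\delta H\tilde v$ to the rows of $\mathcal I$ gives

$$\|\Phi_{\mathcal I}(\tilde x-x)\|_2\le\delta+2\delta\sqrt{1+\epsilon}\le4\delta.$$

The matrix $\Phi_{\mathcal I}$ has full column rank, and $\|\hat x-\tilde x\|\le\epsilon$, which gives the bound.

For item 3, $H\Phi=0$ implies

$$Q_K^v(a)=\|H_K(a-\Phi_Kx)+H_{K^c}e_{K^c}\|_2^2,$$

so (R4) applies to the messages of $K^c$. The messages of $K$ are produced by the adversary itself. ∎

Thus, apart from the observer errors, the coalition's view depends on the state only through the part that its own sensors already observe. The $\binom pk$ comparisons that Jang et al. (2025) introduced to cope with overflow are not needed. A compromised sensor can only select a bounded integer vector, for which the test statistic does not overflow.

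## 7. Conclusion

We have shown that an accurate non-interactive keyless detector must disclose to a coalition the set of data with which it would pass the test. For Euclidean residue tests, under LWE and with a trusted setup, the disclosure to a statically chosen coalition can be limited to this set at a threshold enlarged by $1+\eta$. The cost is polynomial for coalitions of every size. The same scheme reveals only the alarm to a server acting alone, and remains sound against sensors that misuse their keys.

The scheme has not been implemented, and the homomorphic generation of tokens is far too costly for real-time use. It remains open to remove the band $1\le m_K<1+\eta$ under LWE alone, to handle sensors captured during operation, and to treat infinity-norm tests.
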